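# A Sharp Threshold for Local-to-Global Monotonicity outside Cantor Dusts

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Khanh, Khoa, Martínez-Legaz and Mordukhovich, a continuous locally monotone operator with a convex domain is globally monotone. We ask how large a Cantor dust can be deleted from the domain before this conclusion fails. Let $K$ be the symmetric Cantor set obtained by deleting the middle proportion $\alpha_k$ at step $k$. On the complement of $K\times K$ in the plane, the conclusion persists if $\liminf k\alpha_k>1$. It fails, even for $C^\infty$ operators, if $\limsup k\alpha_k<1$. The transition occurs among sets that have zero area and Hausdorff dimension two and that block an open family of lines. In dimension $n\ge3$, the conclusion holds outside $K^n$ exactly when $K$ has length zero. The planar borderline $k\alpha_k\to1$ is left open.

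## 1 Introduction

Monotonicity of an operator is a condition on all pairs of points, while the information available in practice, such as the sign of a Jacobian, is local. Khanh, Khoa, Martínez-Legaz and Mordukhovich [1] studied when the local property implies the global one. Their Theorem 3.1 gives this implication for single-valued operators that have a *convex domain* and are continuous on segments. They also show, by deleting a point from the real line, that convexity cannot simply be omitted.

In higher dimensions much more than a point can be deleted, and it is natural to ask how much. The results we know for monotone operators proceed *along segments*. Kassay, Pintea and László [2] allow a closed exceptional set that meets segments in countable sets, provided the operator is continuous across it; see [3] for further developments. The theorem of [1] also extends at once to complements of the *intervally thin* sets of Tabor and Tabor [4], which every segment can avoid after an arbitrarily small perturbation.

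Related problems have a longer history. Herzog and Piranian [5] considered univalence of holomorphic functions with $\operatorname{Re}f'>0$ on nonconvex domains. Pokorný and Rmoutil [6] showed that a set removable for convex functions need not be intervally thin, and that planar products of positive area are not removable. The sequel [7] characterizes the Cartesian products that are removable for continuous convex functions. Sets removable for the intrinsic metric are studied in [8]. The operators considered here need not be gradients, and no continuity or boundedness is assumed at the deleted set.

Our goal is to locate the point at which the theorem of [1] breaks down for *symmetric Cantor dusts*. If $K$ has gap ratios $\alpha_k$, then for continuous operators on $\mathbb R^2\setminus K^2$ we prove:

- local monotonicity implies global monotonicity when $\liminf k\alpha_k>1$;
- the implication fails when $\limsup k\alpha_k<1$.

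When $k\alpha_k\to p\in(0,\infty)$, the dust has zero area and dimension two, and it blocks an open family of lines. None of these features depends on $p$, yet the answer changes at $p=1$. There is no such transition for $K^n$ with $n\ge3$, where zero measure is necessary and sufficient.

Both directions use the classical duality between expansive vector fields and equilibrium stresses. In the plane, stresses are represented by Airy functions; see [9] for a well-known discrete use of this duality. The main new ingredient is an estimate for convex functions whose mixed derivative vanishes near $K^2$.

Section 2 gives the definitions, and Section 3 contains the positive results. Section 4 proves the estimate for convex functions, which Section 5 turns into a counterexample. Section 6 lists open questions.

Throughout, $\nabla^sT$ is the symmetric part of the Jacobian of $T$, matrix inequalities refer to quadratic forms, and $P:Q=\operatorname{tr}(PQ)$. Lebesgue measure is denoted by $|\cdot|$. For an interval or rectangle $Q$, we write $\lambda Q$ for its concentric dilate.

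## 2 Local Monotonicity and Removable Sets

An operator $T:\Omega\to\mathbb R^n$, where $\Omega\subset\mathbb R^n$, is *monotone* if
$$\langle T(z)-T(z'),z-z'\rangle\ge0\quad\text{for all }z,z'\in\Omega.$$
A continuous operator is *locally monotone* if it is monotone on a relative neighborhood of each point of $\Omega$. By continuity, this agrees with local monotonicity around every graph point in the sense of [1]. We use the following case of [1, Theorem 3.1].

**Theorem 2.1.** *A continuous locally monotone operator on a convex subset of $\mathbb R^n$ is monotone.*

Call a compact set $F\subset\mathbb R^n$ *removable* if, for every open convex set $D$, every continuous locally monotone operator $T:D\setminus F\to\mathbb R^n$ is monotone. All our counterexamples have $D=\mathbb R^n$.

Fix $\alpha_k\in(0,1)$ for $k\ge0$. The *basic interval* of generation $0$ is $[0,1]$. From each basic interval of generation $k$, delete the concentric open *gap* of relative length $\alpha_k$. The two remaining intervals are its *children* and have generation $k+1$. The points that are never deleted form the *symmetric Cantor set* $K$. Generation $k$ consists of $2^k$ intervals of length
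$$\ell_k=2^{-k}\prod_{j<k}(1-\alpha_j).$$
Thus $|K|=0$ if and only if $\sum\alpha_k=\infty$. If $\alpha_k\to0$, then $K^2$ has Hausdorff dimension two.

**Remark 2.2.** Suppose that $\alpha_k\le1/5$ for $k\ge k_1$. Then every line of slope $\lambda\in[1/2,1]$ that meets a basic square of generation $k_1$ meets $K^2$.

Indeed, scale a basic square of generation at least $k_1$ to side $1$, so that its four children have side $t\ge2/5$. Their images under $y-\lambda x$ have length $(1+\lambda)t$. Consecutive left endpoints differ by at most $\lambda(1-t)\le(1+\lambda)t$. Hence a line meeting the square meets a child, and compactness gives the claim. In particular, $K^2$ is not intervally thin.

## 3 Global Monotonicity outside Thin Dusts

We begin with a criterion in which segments are replaced by matrix fields.

**Proposition 3.1.** *Let $K\subset\mathbb R$ be compact with $|K|=0$, and let $F=K^n$, where $n\ge2$. Suppose that for every unit vector $\xi$ the constant field $\xi\otimes\xi$ is a limit in $L^1_{\rm loc}(\mathbb R^n\setminus F)$ of smooth symmetric matrix fields $\sigma$ such that:*

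**(a)** *$\sigma\ge0$ and $\operatorname{div}\sigma=0$ on $\mathbb R^n$.*

**(b)** *Near $F$, $\sigma$ is a finite sum of terms $f(z)\,v\otimes v$, where $f\ge0$ is smooth and $v$ is a constant vector with a zero coordinate.*

*Then $F$ is removable.*

**Proof.** Let $T$ be continuous and locally monotone on $D\setminus F$. If $v\neq0$ has a zero coordinate, almost every line parallel to $v$ misses $F$. By Theorem 2.1, $\langle T,v\rangle$ is nondecreasing in the direction $v$ along each such line in $D$.

Every point of $D$ is interior to a closed coordinate box in $D$ whose boundary misses $F$. Taking $v=e_1,\dots,e_n$ bounds the components of $T$ in this box by their values on its boundary. Hence $T\in L^\infty_{\rm loc}(D)$.

Put $\Lambda(\sigma)=-\int\langle T,\operatorname{div}\sigma\rangle$. Fubini's theorem gives $\Lambda(f\,v\otimes v)\ge0$ whenever $0\le f\in C_c^\infty(D)$ and $v$ has a zero coordinate. Mollifying $T$ shows that $\Lambda$ is also nonnegative on smooth positive semidefinite fields with compact support in $D\setminus F$. A partition of unity now yields
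$$\Lambda(\varphi\sigma)=-\int\langle T,\sigma\nabla\varphi\rangle\ge0$$
for $0\le\varphi\in C_c^\infty(D)$ and every $\sigma$ satisfying (a) and (b). If $\nabla\varphi=0$ near $F$, we may pass to the limit and obtain
$$-\int\langle T,\xi\rangle\,\partial_\xi\varphi\ge0.\tag{3.1}$$

To remove this restriction on $\varphi$, choose $\chi_\varepsilon\in C_c^\infty(\mathbb R;[0,1])$ equal to $1$ near $K$, with $\int\chi_\varepsilon\le\varepsilon$. Put $\vartheta(t)=t-\int_{-\infty}^t\chi_\varepsilon$. The gradient of $\varphi(\vartheta(z_1),\dots,\vartheta(z_n))$ vanishes near $F$ and tends to $\nabla\varphi$ in $L^1$. For small $\varepsilon$, its support stays in a fixed compact subset of $D$. Thus (3.1) holds for all nonnegative $\varphi\in C_c^\infty(D)$.

Consequently, all sufficiently fine mollifications of $T$ are monotone on a given segment of $D$. They converge to $T$ on $D\setminus F$, so $T$ is monotone. ∎

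**Theorem 3.2.** *Let $K\subset\mathbb R$ be compact. Suppose that for every $\varepsilon>0$ it can be covered by $m$ closed intervals of length $\ell$ at mutual distances at least $g$, where*
$$0<g\le\ell\quad\text{and}\quad m\ell^2\le\varepsilon g.$$
*Then $K^2$ is removable. In particular, this holds for every symmetric Cantor set with $\liminf k\alpha_k>1$.*

**Proof.** Since $m\ell\le\varepsilon$, we have $|K|=0$. We may assume that each covering interval meets $K$. Choose a smooth function $b$ that equals $t-t_I$ near each covering interval $I$ with center $t_I$, and cut it off within distance $g/2$ of $I$. We can arrange that $|b|\le\ell$ and that, in the transition zones, $|b'|\le c\ell/g$ and $|b''|\le c\ell/g^2$. Then
$$\int\big(b'^2+\ell|b''|\big)\le c\,m\ell^2/g\le c\varepsilon.$$
Choose a smooth function $\omega\ge b'^2+\ell|b''|$ with $\int\omega\le2c\varepsilon$, and set
$$\sigma=\xi\otimes\xi+\xi_1\xi_2\begin{pmatrix}b(x)b''(y)&-b'(x)b'(y)\\-b'(x)b'(y)&b''(x)b(y)\end{pmatrix}+\begin{pmatrix}\omega(y)&0\\0&\omega(x)\end{pmatrix}.$$
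Each term is divergence free. The sum of the last two has diagonal entries at least $b'(y)^2$ and $b'(x)^2$, so it is positive semidefinite. Near $K^2$ the field $\sigma$ is diagonal. The second term vanishes at distance more than $3\ell$ from $K^2$, and the third tends to zero in $L^1_{\rm loc}$. Hence Proposition 3.1 applies.

If $\liminf k\alpha_k>p>1$, then $2^k\ell_k=O(k^{-p})$. The intervals of generation $k$ are at mutual distances at least $g=c\ell_k/k$ for some $c\in(0,1)$. Therefore $2^k\ell_k^2/g=O(k^{1-p})\to0$. ∎

In higher dimensions the sizes of the gaps play no role.

**Theorem 3.3.** *Let $K\subset\mathbb R$ be compact and nowhere dense, and let $n\ge3$. Then $K^n$ is removable if and only if $|K|=0$.*

**Proof.** If $|K|=0$, take $\chi_\varepsilon$ as above and put
$$\sigma=\xi\otimes\xi+n\sum_i\chi_\varepsilon(z_{i+1})\,e_i\otimes e_i,$$
with indices modulo $n$. This field satisfies (a) and tends to $\xi\otimes\xi$ in $L^1_{\rm loc}$. Near $K^n$ it equals
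$$\sum_{i<j}(\xi_ie_i+\xi_je_j)\otimes(\xi_ie_i+\xi_je_j)+\sum_i\big(n-(n-2)\xi_i^2\big)e_i\otimes e_i.$$
This gives (b), because $n\ge3$.

If $|K|>0$, put $u(z)=\sum_i\int_0^{z_i}\mathbf 1_K$ and
$$T(z)=\sqrt{n-1}\,z-n^{-1/2}u(z)(1,\dots,1).$$
Near any point outside $K^n$, one summand of $u$ is constant. So $u$ is $\sqrt{n-1}$-Lipschitz there, and $T$ is monotone there. By the density theorem, some interval $[s,t]$ satisfies $|K\cap[s,t]|>\sqrt{1-1/n}\,(t-s)$. Monotonicity then fails at the pair $(s,\dots,s)$, $(t,\dots,t)$, and hence at nearby points outside $K^n$. ∎

## 4 Mixed Derivatives of Convex Functions

For a smooth convex function $\Phi(x,y)$, let $A$, $B$ and $S$ be the measures with densities $\Phi_{xx}$, $\Phi_{yy}$ and $\Phi_{xy}$. For a rectangle $Q=I\times J$, put
$$\mathcal E(Q)=\frac{|I|}{|J|}A(3Q)+\frac{|J|}{|I|}B(3Q).$$
Both $S(Q)$ and $\mathcal E(Q)$ are unchanged when the two variables are translated and rescaled separately. The three propositions below prepare a comparison of these quantities.

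**Proposition 4.1.** *There is an absolute constant $c$ such that, for $\Phi$ smooth and convex on $3Q$,*
$$\operatorname{osc}_{2Q}\Phi_x\le c\,\mathcal E(Q)/|I|,\qquad\operatorname{osc}_{2Q}\Phi_y\le c\,\mathcal E(Q)/|J|.$$

**Proof.** Scale $Q$ to the unit square. Since $\|D^2\Phi\|\le\Delta\Phi$, Poincaré's inequality gives $\|\Phi\|_{L^1(3Q)}\le c\,\mathcal E(Q)$ after an affine function is subtracted. The gradient of a convex function on $2Q$ is bounded by a constant times its $L^1$ norm on $3Q$; see [10, Section 6.3]. ∎

The next proposition moves a weight from a gap to its two sides. The sizes of the two shares depend on $y$, so that the boundary terms have a favorable sign.

**Proposition 4.2.** *Let $\Phi$ be smooth and convex on $I\times J$, where $J=[y_0,y_1]$. Let $L^-,G,L^+$ be consecutive subintervals of $I$ with union $H$, and let $\phi^\pm$ be probability densities supported in $L^\pm$. Let $E$ consist of two disjoint intervals of equal length at the ends of $J$.*

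*Suppose that $\rho>0$ is Lipschitz and $|\partial_y\rho|\le h(y)\rho$, where $h$ is bounded and $\gamma:=\int_Jh\le1/3$. Define*
$$\theta(y_0)=-1,\qquad\theta'=-3h+(2+3\gamma)\mathbf 1_E/|E|,$$
$$\tilde\rho(x,y)=\rho(x,y)+\sum_\pm\phi^\pm(x)\frac{1\pm\theta(y)}2\int_G\rho(t,y)\,dt.\tag{4.1}$$
*Then $|\theta|\le\mathbf 1_E+3\gamma$ and*
$$\int_{I\times J}\rho\,dS\le\int_{(I\setminus G)\times J}\tilde\rho\,dS+\frac{2|G|\max\rho}{|E|}\,A(H\times J).\tag{4.2}$$

**Proof.** Integration gives the bound on $\theta$, as well as $\theta(y_1)=1$. Fix $x\in G$ and $x^\pm\in L^\pm$. Put
$$\rho^\pm(y)=\tfrac12(1\pm\theta(y))\rho(x,y),\qquad D^\pm(y)=\pm\big(\Phi_x(x^\pm,y)-\Phi_x(x,y)\big)\ge0.$$
Since $|1\pm\theta|\le3$, we have
$$\pm(\rho^\pm)'\le\tfrac12\rho\,(\theta'+3h)\le\beta:=2\max\rho/|E|.$$
Also,
$$\int_J\Big(\rho(x,y)\Phi_{xy}(x,y)-\sum_\pm\rho^\pm(y)\Phi_{xy}(x^\pm,y)\Big)dy=\int_J\big(\rho^-(D^-)'-\rho^+(D^+)'\big).$$
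Integrate by parts. The boundary terms are $-\rho D^-$ at $y_0$ and $-\rho D^+$ at $y_1$, and both are nonpositive. Hence the expression is at most
$$\beta\int_J(D^-+D^+)\le\beta A(H\times J).$$
Averaging $x^\pm$ against $\phi^\pm$ and integrating over $x\in G$ gives (4.2). ∎

The last proposition is a standard tail bound. The splitting into residue classes goes back to Hoeffding [11].

**Proposition 4.3.** *Let $X_r\in[0,\tau]$ be finitely many random variables, independent within each residue class of $r$ modulo $m$. Put $\mu=\mathbb E\sum X_r$. If $0<\lambda m\tau\le1$, then*
$$\mathbb P\Big(\sum X_r>\mu+1\Big)\le\exp(-\lambda+\lambda^2m\tau\mu).$$

**Proof.** For $t=\lambda m$ we have $\mathbb Ee^{tX_r}\le\exp((t+t^2\tau)\mathbb EX_r)$. Hölder's inequality over the residue classes gives $\mathbb Ee^{\lambda\sum X_r}\le\exp(\lambda\mu+\lambda^2m\tau\mu)$. Now apply Markov's inequality. ∎

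A *basic rectangle* is a product of basic intervals, say of generations $i$ and $j$. Its *order* is $\min\{i,j\}$. It is *balanced* if $i\le2j$ and $j\le2i$. We can now state the main result of this section.

**Theorem 4.4.** *Let $K$ be a symmetric Cantor set with $\limsup k\alpha_k<q<1$. There is $k_0$ with the following property. If $R$ is a balanced basic rectangle of order $k\ge k_0$, and $\Phi$ is smooth and convex on $3R$ with $\Phi_{xy}=0$ near $K^2\cap R$, then*
$$|S(R)|\le k^{-q}\mathcal E(R).\tag{4.3}$$

**Proof.** For a given $\Phi$, the measure $S$ vanishes on all basic subrectangles of $R$ of sufficiently large order. By downward induction, we may therefore assume the corresponding estimate for every balanced basic subrectangle of order greater than $k$. By reflection in $x$, it suffices to bound $S(R)$ from above.

The plan is to move the weight $1$ from $R$ onto the rectangles lying $Mk$ generations below it. With $\alpha_k\approx p/k$, the weight typically grows by $M^{2p}$. The sum of $\mathcal E$ gains a factor $M^{-p}$, and the induction hypothesis gains $M^{-q}$. The delicate point is to control the rectangles on which the weight grows faster.

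**Step 1. Normalization and parameters.** Choose $p$ and $\delta\in(0,1)$ with
$$\limsup k\alpha_k<p<p(1+2\delta)<q.$$
Fix $\phi\in C_c^\infty(0,1)$ with $\int\phi=1$ and $0\le\phi\le1+\delta/2$. We will choose an integer $M$, then an integer $d\ge3$, and finally $k_0$. Constants $c$ depend only on $p,q,\delta,\phi$. Constants $c_M$ may also depend on $M$, but not on $d$. Asymptotic notation refers to $k\to\infty$ with $M,d$ fixed, uniformly in $R$ and $\Phi$. Put
$$N=Mk,\quad\eta=4^{-d},\quad l=\Big\lfloor\frac{1+q}2\log_2k\Big\rfloor,\quad m=\Big\lfloor\frac{3+q}4\log_2k\Big\rfloor,\quad\tau=\frac{2^l}k.$$
Then $2^{-l}=o(k^{-q})$, while $\tau\log^3k$, $2^{l-m}$ and $2^m/k$ tend to zero.

If $\mathcal E(R)=0$, then $\Phi$ is affine and there is nothing to prove. So rescale to make $R=[0,1]^2$ and $\mathcal E(R)=1$. Let $i,j$ be the generations of the sides of $R$. Intervals of *level* $r$ are the basic subintervals of generation $i+r$ on the $x$-axis and $j+r$ on the $y$-axis. Denote their lengths by $a_r$ and $b_r$. Definitions and facts stated for the $x$-axis apply equally to the $y$-axis. A *cell* of level $r$ is a product of two intervals of level $r$.

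For large $k$, all gap ratios inside $R$ are at most $1/k$. Thus $a_{r+t}=(1+o(1))2^{-t}a_r$ for $t=O(\log k)$. Moreover,
$$s_1:=\sum_{r<N}\alpha_{i+r}\le p\log(1+M),\qquad s_2:=\sum_{r<N}\alpha_{j+r}\le p\log(1+M),\tag{4.4}$$
and $1/c_M\le2^ra_r\le1$ for $r\le2N$. The triples of the basic rectangles with given levels $r,r'\le2N$ have bounded overlap. Summing over these rectangles $P$ therefore gives
$$\sum_P\mathcal E(P)\le c_M2^{|r-r'|}.\tag{4.5}$$
Finally, Proposition 4.1 gives, for all $x,y\in[-\frac12,\frac32]$,
$$\int_{-1/2}^{3/2}\Phi_{xx}(t,y)\,dt\le c,\qquad\int_{-1/2}^{3/2}\Phi_{yy}(x,t)\,dt\le c.\tag{4.6}$$

**Step 2. Typical points.** The *shores* of an interval of level $r$ are the two intervals of level $r+l$ adjacent to its gap. Its *ends* are the two intervals of level $r+2d$ containing its endpoints. Let $L_r$ and $E_r$ be the unions of all these shores and ends, respectively.

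Code the Cantor points on each axis by their left/right digits $\omega_1,\omega_2,\dots$, and regard these digits as independent fair bits. Then $\mathbb P(L_r)=2^{1-l}$. We need two more sets:

- $V_r$ consists of the points with $\omega_{r+1}=\dots=\omega_{r+2d-3}$. Its probability is $16\eta$.
- For $r\ge m$, $W_r$ is the union of the intervals of level $r$ with $\omega_{r-m+1}=\dots=\omega_r$. Its probability is $2^{1-m}$. For $r<m$, put $W_r=[0,1]$.

An interval of level $r$ outside $W_r$ has a neighbor of level $r$ on each side. The gaps separating it from these neighbors have length at most $a_{r-m}/k=o(a_r)$.

Call a Cantor point $x$ *typical* if
$$\sum_{r<N}2^{l-1}\alpha_{i+r}\mathbf 1_{L_r}(x)\le s_1+1,\qquad\tau\,\#\{r<N:x\in L_r\}\le2M+1,\tag{4.7}$$
$$\#\{r\le N:x\in V_r\}\le18\eta N,\qquad\tau\,\#\{r\le N:x\in W_r\}\le2.\tag{4.8}$$
After the third sum is divided by $\eta N$, all summands lie in $[0,\tau]$. The four means are $s_1$, $2M$, at most $17$, and $o(1)$. Proposition 4.3 with $\lambda=2\log k$ shows that the nontypical points have probability at most $5k^{-2}$.

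Call an interval *live* if it contains a typical point, and a cell *live* if both its sides are live. The length of a basic interval is at most its probability. So the union $X$ of the nonlive intervals on the $x$-axis satisfies $|X|\le5k^{-2}$. From $\Phi_{xy}^2\le\Phi_{xx}\Phi_{yy}$ and (4.6), we obtain
$$|S|(X\times[0,1])\le A(R)^{1/2}B(X\times[0,1])^{1/2}\le c/k.\tag{4.9}$$
The same bound holds with the axes exchanged.

**Step 3. Moving the weight.** We define positive weights $\rho_r$ on the live cells of level $r\le N$, starting from $\rho_0=1$.

On a live cell $I\times J$ of level $r$, apply Proposition 4.2 with the gap and shores of $I$ and the ends of $J$. Take rescaled copies of $\phi$ as the densities. On each of the two resulting rectangles, apply the proposition with the axes exchanged, now using the gap and shores of $J$ and the ends of the child of $I$. Finally, discard the nonlive cells of level $r+1$. This defines $\rho_{r+1}$.

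To justify these applications, we show inductively that on each live cell
$$|\partial_x\log\rho_r|\le h_r(x),\tag{4.10}$$
with the analogous bound in $y$. Here $h_0=0$ and
$$h_{r+1}=(1+c_0\tau)h_r+c_0\tau\Big(\frac{\mathbf 1_{L_r}}{a_{r+l}}+\frac1{\eta a_r}\Big).$$
For any fixed $c_0$ and any interval $I$ of level $r$, unfolding this recursion gives
$$\int_Ih_{r+1}\le c_0\tau\sum_{t\ge0}(1+c_0\tau)^t\big(2\min\{1,2^{l-t}\}+2^{-t}/\eta\big)=o(1).\tag{4.11}$$
It also gives $h_N\le2^l/a_N$ for large $k$.

Thus, in each application, $\gamma=o(1)$ and the weight varies by a factor $1+o(1)$ on the rectangle. In (4.1) we have
$$|G|\phi^\pm\le c\tau,\qquad|G||(\phi^\pm)'|\le c\tau\mathbf 1_{L^\pm}/|L^\pm|,\qquad|\theta'|\le3h+3/|E|.$$
Hence $|\tilde\rho/\rho-1|\le c\tau$. Differentiating (4.1) shows that each bound on a logarithmic derivative is multiplied by at most $1+c\tau$. The bound across the gap also gains $c\tau\sum_\pm\mathbf 1_{L^\pm}/|L^\pm|$, and the bound along the gap gains $c\tau/|E|$. The second application uses these intermediate bounds. Together they prove (4.10) for $r+1$, if $c_0$ is large enough in terms of $c$.

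Next we bound the size of the weights. Since $|\theta|\le\mathbf 1_E+o(1)$, the first application increases $\log\rho$ by at most
$$(1+\delta)\,2^{l-1}\alpha_{i+r}\mathbf 1_{L_r}(x)\big(1+\mathbf 1_{E_r}(y)\big).$$
The second obeys the corresponding bound with $L_r$ on the $y$-axis and $E_{r+1}$ on the $x$-axis. So for typical $x,y$ and all $r\le N$,
$$\log\rho_r(x,y)\le(1+\delta)(s_1+s_2)+4+Z_1+Z_2,\tag{4.12}$$
where
$$Z_1=\tau\,\#\{r<N:x\in L_r,\ y\in E_r\},\qquad Z_2=\tau\,\#\{r<N:y\in L_r,\ x\in E_{r+1}\}.$$
By (4.7), $Z_1,Z_2\le2M+1$. Every live cell contains a pair of typical points. Therefore all weights, including the intermediate and discarded ones, are at most $c_M$.

It remains to add up the errors. The discarded cells are disjoint and contribute at most $c_M/k$, by (4.9). The errors (4.2) from the first applications total at most
$$\frac{c_M}{\eta k}\sum_{r<N}\ \sum_{I\text{ live of level }r}A\big(H(I)\times[0,1]\big),$$
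where $H(I)$ is the union of the gap and shores of $I$.

Any point $x$ belongs to at most $l+(2M+1)/\tau$ of these sets $H(I)$. To see this, take the last such interval $I$, of level $r^*$, and a typical point $x^*\in I$. At every other such level $r\le r^*-l$, the point $x$ lies in a shore containing $I$. Hence $x^*\in L_r$, and (4.7) applies.

The error is therefore at most $c_M\eta^{-1}(l/k+2^{-l})$. The second applications are treated in the same way, with $B$ in place of $A$. Writing $\mathcal L$ for the family of live cells of level $N$, we conclude that
$$S(R)\le\sum_{Q\in\mathcal L}\int_Q\rho_N\,dS+o(k^{-q}).\tag{4.13}$$

**Step 4. Cells with excessive weight.** Choose a pair of typical points in each $Q\in\mathcal L$. For $\nu=1,2$, let $\mathcal B_\nu$ consist of the cells whose chosen pair has $Z_\nu>4$. We claim that
$$\sum_{Q\in\mathcal B_1}B(3Q)\le c_M\eta,\qquad\sum_{Q\in\mathcal B_2}A(3Q)\le c_M\eta.\tag{4.14}$$

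Consider triples $(P,L,E)$ of the following kind: $P=I\times J$ is a live cell of level $r\le N-l$ with $J\not\subset W_r$, the interval $L$ is a shore of $I$, and $E$ is an end of $J$. By (4.8), each $Q\in\mathcal B_1$ lies in $L\times E$ for at least $4/\tau-2/\tau-l\ge1/\tau$ triples. Since the rectangles $3Q$ have bounded overlap,
$$\sum_{Q\in\mathcal B_1}B(3Q)\le c\tau\sum_{(P,L,E)}B(3L\times3E).\tag{4.15}$$

Fix a triple. Let $\Gamma$ be the gap between $J$ and its neighbor on the side of $E$. Let $\hat\Gamma$ be the union of $\Gamma$ and the two adjacent intervals of level $r+2d-2$. Denote by $J_1<J_2$ the children of these two intervals that are farther from $\Gamma$. By Step 2, $\hat\Gamma\subset2J\cap[0,1]$.

Let $\zeta$ be the continuous function that vanishes outside $\hat\Gamma$, is affine on $J_1$ and $J_2$, and equals $1$ between them. Then $\zeta=1$ on $3E$. Put
$$f(x)=\int\zeta(y)\Phi_{yy}(x,y)\,dy.$$
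For $x<x'$ in $I$, integration by parts gives
$$f(x')-f(x)=\frac{S([x,x']\times J_2)-S([x,x']\times J_1)}{|J_1|}.$$

Split $[x,x']$ into at most $\eta^{-2}$ intervals $I'$ of level $r+4d$ and a remainder of length at most $(2\eta^2+4d/k)|I|$. By Proposition 4.1, the remainder contributes at most $c\eta^2\mathcal E(P)$ to the numerator. The rectangles $I'\times J_\nu$ are balanced, since $r\ge m$. The induction hypothesis gives
$$|S(I'\times J_\nu)|\le k^{-q}\mathcal E(I'\times J_\nu)\le ck^{-q}\eta^{-1}\mathcal E(P).$$
As $|J_1|\ge\eta|I|/c_M$, it follows for large $k$ that $\operatorname{osc}_If\le c_M\eta\,\mathcal E(P)/|I|$. Comparing $f$ with its mean over $I$, and using $3L\subset I$, we obtain
$$B(3L\times3E)\le3|L|\max_If\le3\cdot2^{-l}\big(B(I\times\hat\Gamma)+c_M\eta\,\mathcal E(P)\big).\tag{4.16}$$

We now count the overlaps of the sets $\hat\Gamma$. At each level, a point $y$ belongs to $\hat\Gamma$ for at most two pairs $(J,E)$. Let $r^*$ be the last level at which this happens, and choose a typical point $y^*$ in the corresponding $J$. Then $|y-y^*|\le2b_{r^*}$. If $y\in\hat\Gamma$ at a level $r\le r^*-2d$, then
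$$\operatorname{dist}(y^*,\Gamma)\le b_{r+2d-2}+2b_{r+2d}\le b_{r+2d-3},$$
so $y^*\in V_r$. By (4.8), at most $2d+18\eta N\le19\eta N$ levels occur.

Summing (4.16) and using (4.5), we bound the right side of (4.15) by $c_M\tau2^{-l}\eta N\le c_M\eta$. This is the first estimate in (4.14). The second is proved identically with the axes exchanged, using the rectangles of levels $(r+1,r)$ with live sides.

**Step 5. Closing the induction.** Put $N'=N+2l$. In each $Q\in\mathcal L$, retain the basic subrectangles $Q'$ with the following levels:

- $(N',N')$ if $Q\notin\mathcal B_1\cup\mathcal B_2$;
- $(N'+d,N')$ if $Q\in\mathcal B_1$;
- $(N',N'+d)$ if $Q\in\mathcal B_2\setminus\mathcal B_1$.

Reach them by deleting gaps alternately in the two variables, and then $d$ more times in one variable where needed. This time the weight is left unchanged.

By (4.10) and (4.11), $\rho_N$ has supremum and variation at most $c_M$ on every coordinate segment in $Q$. If $G$ is the gap of $I$ and $P=I\times J\subset Q$, then integration by parts in $y$ and Proposition 4.1 give
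$$\Big|\int_{G\times J}\rho_N\,dS\Big|\le c_M|G|\operatorname{osc}_P\Phi_x\le c_M\mathcal E(P)/k.$$
The same holds for horizontal gaps. By (4.5), all deletions together cost $O(l/k)$.

On each $Q'$, the bound on $h_N$ gives $\operatorname{osc}\rho_N\le c_M2^{-l}$. Since $|S|(R)\le1$, replacing $\rho_N$ by its maximum on each $Q'$ costs $o(k^{-q})$ in total. The rectangles $Q'$ are balanced and have order greater than $Mk$. Thus (4.13) and the induction hypothesis yield
$$S(R)\le(Mk)^{-q}\sum_{Q'}\big(\max_{Q'}\rho_N\big)\mathcal E(Q')+o(k^{-q}).\tag{4.17}$$

For rectangles of the first kind, (4.12) gives $\rho_N\le ce^{(1+\delta)(s_1+s_2)}$. By (4.6) and bounded overlap,
$$\sum\mathcal E(Q')\le c\,\frac{a_{N'}}{b_{N'}}\,2^{N'}b_{N'}+c\,\frac{b_{N'}}{a_{N'}}\,2^{N'}a_{N'}\le c(e^{-s_1}+e^{-s_2}).$$
In view of (4.4), these rectangles contribute at most $cM^{p(1+2\delta)}$ to the sum in (4.17).

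For rectangles of the second kind, $\rho_N\le c_M$, and (4.14) gives
$$\sum\mathcal E(Q')\le c_M\Big(2^{-d}A(3R)+2^d\sum_{Q\in\mathcal B_1}B(3Q)\Big)\le c_M2^{-d}.$$
The third kind is symmetric. Altogether,
$$k^qS(R)\le cM^{p(1+2\delta)-q}+c_M2^{-d}+o(1).$$
Choose $M$, then $d$, then $k_0$, so that each of the three terms is at most $1/3$. This proves (4.3). ∎

## 5 Failure of Global Monotonicity below the Threshold

We now obtain an operator from Theorem 4.4 by separation and smoothing.

**Theorem 5.1.** *Let $K$ be a symmetric Cantor set with $\limsup k\alpha_k<1$. There is a $C^\infty$ operator $T:\mathbb R^2\setminus K^2\to\mathbb R^2$ such that:*

**(i)** *$T$ is bounded on bounded sets.*

**(ii)** *$\nabla^sT\ge\mathrm{Id}$ everywhere, so $T$ is locally strongly monotone.*

**(iii)** *$T$ is not monotone.*

**Proof.**

**Step 1. An initial operator.** Let $R=[0,1]^2$, and let $U$ be an open disc containing $3R$. Put
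$$v=(1,1),\qquad\Sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Choose $\gamma\in C_c^\infty(\operatorname{int}R;[0,1])$ positive at the center of $R$. The function $\psi(z)=\int_{-\infty}^0\gamma(z+tv)\,dt$ has bounded gradient and satisfies $\partial_v\psi=\gamma$. For $z=(x,y)$, set
$$T_0(z)=\mu z-\psi(z)v+\lambda(x-y)(1,-1).$$

Fix $t>0$ so large that $z^\pm=\pm tv$ lie outside $\overline U$. For small $\mu>0$,
$$\langle T_0(z^+)-T_0(z^-),z^+-z^-\rangle=8\mu t^2-4t\psi(z^+)<0.\tag{5.1}$$
We also have $\langle(\nabla^sT_0+\mathbf 1_R\Sigma)v,v\rangle\ge\mu|v|^2$. Since $\nabla\psi$ is bounded, taking $\lambda$ large gives
$$\nabla^sT_0+\mathbf 1_R\Sigma\ge\tfrac\mu2\mathrm{Id}\quad\text{on }\mathbb R^2.\tag{5.2}$$

Take $q$ and $k_0$ as in Theorem 4.4, and choose $k\ge k_0$ with $k^{-q}\le\mu/8$. Translate and dilate the plane so that a basic square of generation $k$ becomes $R$. Let $F$ be the part of the dust inside $R$. It suffices to construct $T$ on $\Omega=\mathbb R^2\setminus F$. Indeed, the complement of the whole dust is dense in $\Omega$, so a strict violation of monotonicity survives restriction to it.

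**Step 2. Separation.** For $\nu\in\mathbb N$, put $Y_\nu=\{z\in\overline U:\operatorname{dist}(z,F)\ge1/\nu\}$. Consider the continuous symmetric matrix fields on $\overline U$ that have positive diagonal entries everywhere and are positive definite on $Y_\nu$. They form an open convex cone $\mathcal O_\nu$. We claim that
$$\nabla^s(T_0+W)\in\mathcal O_\nu\quad\text{for some }W\in C_c^\infty(U;\mathbb R^2).$$

Otherwise, the Hahn–Banach and Riesz theorems give a nonzero symmetric matrix measure $\sigma$ on $\overline U$ that is nonnegative on $\mathcal O_\nu$ and nonpositive on all the fields $\nabla^s(T_0+W)$. The first property implies that $\sigma\ge0$ and that $\sigma_{12}$ is supported in $Y_\nu$. The second implies that
$$\operatorname{div}\sigma=0\text{ in }U,\qquad\int\nabla^sT_0:d\sigma\le0.\tag{5.3}$$

A sufficiently fine mollification $\sigma^\varepsilon$ is divergence free on a disc containing $3R$. By the Poincaré lemma, it has an Airy function $\Phi$ there:
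$$\sigma^\varepsilon_{11}=\Phi_{yy},\qquad\sigma^\varepsilon_{22}=\Phi_{xx},\qquad\sigma^\varepsilon_{12}=-\Phi_{xy}.$$
This function is smooth and convex, and $\Phi_{xy}=0$ near $F$. Put $m_0=\operatorname{tr}\sigma(\overline U)>0$. Theorem 4.4 gives $|\int_R\sigma^\varepsilon_{12}|\le\mu m_0/8$. By (5.2),
$$\int\nabla^sT_0:\sigma^\varepsilon\ge\frac{\mu m_0}2-2\Big|\int_R\sigma^\varepsilon_{12}\Big|\ge\frac{\mu m_0}4.$$
Letting $\varepsilon\to0$ contradicts (5.3), which proves the claim.

Denote the resulting operator $T_0+W$ by $T_\nu$. Together with (5.2), the claim gives $\nabla^sT_\nu>0$ wherever $\operatorname{dist}(z,F)\ge1/\nu$. The first component of $T_\nu$ increases along horizontal chords of $U$, and the second increases along vertical chords. Since $T_\nu=T_0$ outside $U$, the operators $T_\nu$ are uniformly bounded on every bounded set.

**Step 3. Passage to a smooth limit.** Choose a smooth function $w:\mathbb R^2\to[0,1]$ that vanishes exactly on $F$, is constant outside a bounded set, and satisfies $|\nabla w|\le1/2$. For $|h|\le1$, the map $\Psi_h(z)=z+w(z)h$ is a diffeomorphism of the plane fixing $F$ pointwise. It therefore preserves $\Omega$.

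Let $\kappa_\varepsilon$ be a nonnegative mollifier supported in $|h|\le\varepsilon\le1$. Put
$$\widetilde T_\nu(z)=\int D\Psi_h(z)^\top T_\nu(\Psi_h(z))\,\kappa_\varepsilon(h)\,dh.$$
For any vector $\xi$, the quantity $\langle D\widetilde T_\nu\,\xi,\xi\rangle$ is the average of
$$\langle DT_\nu(\Psi_h)D\Psi_h\xi,D\Psi_h\xi\rangle+\langle T_\nu(\Psi_h),h\rangle\,\langle D^2w\,\xi,\xi\rangle.$$
Hence $\nabla^s\widetilde T_\nu\ge-c\varepsilon\,\mathrm{Id}$ on any given compact subset of $\Omega$ once $\nu$ is large. The constant $c>0$ is independent of $\nu$, of $\varepsilon$ and of the compact set, because $D^2w$ has compact support.

The substitution $z'=\Psi_h(z)$ expresses $\widetilde T_\nu(z)$ as the integral of $T_\nu(z')$ against a fixed kernel. This kernel is smooth on $\Omega\times\mathbb R^2$ and supported in $|z-z'|\le1$. So, for fixed $\varepsilon$, a subsequence converges in $C^\infty(\Omega)$. Its limit $\widetilde T$ is bounded on bounded sets and satisfies $\nabla^s\widetilde T\ge-c\varepsilon\,\mathrm{Id}$.

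All $T_\nu$ agree with $T_0$ near $z^\pm$, so $\widetilde T(z^\pm)\to T_0(z^\pm)$ as $\varepsilon\to0$. By (5.1), the operator
$$T(z)=\frac{\widetilde T(z)+2c\varepsilon z}{c\varepsilon}$$
is not monotone when $\varepsilon$ is small. It satisfies (i) and (ii). Undoing the change of variables and multiplying by a positive constant completes the proof. ∎

Combining Theorems 3.2, 3.3 and 5.1 gives the announced transition.

**Corollary 5.2.** *Let $K$ be a symmetric Cantor set with $k\alpha_k\to p\in(0,\infty)$.*

**(i)** *If $p>1$, then $K^2$ is removable.*

**(ii)** *If $p<1$, then $K^2$ is not removable.*

**(iii)** *For every such $p$ and every $n\ge3$, the set $K^n$ is removable.*

**Remark 5.3.**

1. When $|K|=0$, the operator in Theorem 5.1 cannot be Lipschitz. Its Lipschitz extension would satisfy $\nabla^sT\ge0$ almost everywhere and would be monotone.
2. The operator can be made noninjective. Take $z,z'$ violating monotonicity and put $u=T(z)-T(z')$. Adding the positive semidefinite linear map $u\otimes u/\langle u,z'-z\rangle$ makes the values at $z$ and $z'$ equal. In contrast, above the threshold every $C^1$ operator on $\mathbb R^2\setminus K^2$ with $\nabla^sT\ge\mathrm{Id}$ is injective, because $T-\mathrm{Id}$ is monotone.

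## 6 Conclusions and Open Questions

For continuous operators on open subsets of $\mathbb R^n$, the convexity assumption in [1, Theorem 3.1] can be relaxed far enough to admit the deletion of sets of full dimension that block open families of segments. For planar symmetric Cantor dusts, the limit of this relaxation is at gap ratios $1/k$, and the constant $1$ is sharp. In higher dimensions the limit is positive measure.

Two questions remain open. First, our results do not decide the borderline sequence $\alpha_k=1/(k+2)$. For it, the quantity $m\ell^2/g$ of Theorem 3.2 stays bounded along the natural covers but does not tend to zero. Second, when $|K|=0$, we do not know whether the operator in Theorem 5.1 can always be chosen to extend continuously across $K^2$.
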